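\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\tO}{\widetilde O}

\title{Training Guarantees Without the Condition Number:\\
Sample Reuse under the Polyak--{\L}ojasiewicz Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A training rule that draws a new batch for every update pays for gradient
accuracy at every step. For an $L$-smooth population loss on $\R^p$ with
Polyak--{\L}ojasiewicz (PL) constant $\mu$ and coordinatewise
$\sigma$-sub-Gaussian gradient noise, Rana, Das, More, and Gupta reach excess
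loss $\varepsilon$ in this way with
$\tO(\kappa+\kappa p\sigma^2/(\mu\varepsilon))$ examples, where $\kappa=L/\mu$.
We show that, under the same assumptions on the loss and the noise,
\[
 \tO\!\left(\frac{p\sigma^2}{\mu\varepsilon}+p^2\right)
\]
examples suffice. The condition number appears only inside logarithms, and the
bound is optimal up to logarithms for $\varepsilon\le\sigma^2/(p\mu)$. Our rule
reuses examples. It keeps the same contraction at every update, accepts
proposals from SGD, momentum, or Adam with finite-precision memory, and does not
need to know $\mu$ or $\varepsilon$. The individual losses need not be smooth,
and any noise moment of order above two gives the same leading term. The main
tool is an estimator that answers $k$ adaptive queries from a procedure with $K$
bits of memory to accuracy $\alpha$, using
$(1/\alpha^2+K/\alpha)\operatorname{polylog}k$ examples. Both terms in this last
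bound are necessary up to logarithms.
\end{abstract}

\section{Introduction}

The PL condition is a standard route to geometric convergence without convexity
\citep{karimi2016}. It also fixes how accurately gradients must be estimated.
While the excess loss is above $\varepsilon$, the population gradient has norm
at least $\sqrt{2\mu\varepsilon}$. If the gradient noise has total variance $V$,
a batch of about $V/(\mu\varepsilon)$ examples therefore identifies a descent
direction at a fixed training state.

A full run needs about $\kappa$ updates to halve the excess loss.
\citet[Theorem~5]{rana2026} analyze a rule that draws fresh batches and follows
an optimizer's proposal whenever its cosine with the sampled gradient is at least
$\gamma$. Their sample bound is
\begin{equation}\label{eq:old}
 N=\tO\!\left(\frac{\kappa}{\gamma^2}
 +\frac{\kappa\,p\sigma^2}{\gamma^4\mu\varepsilon}\right),
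\end{equation}
which is essentially the cost of one batch times the number of updates. Keeping
a single batch avoids this product, but the parameters then depend on the batch
and can overfit it. A union bound over a parameter grid controls the overfitting
at the price of replacing the factor $\kappa$ by a factor $p$. We show that
neither factor is needed in the leading term.

This paper makes three contributions.
\begin{enumerate}
 \item We construct an estimator that stays accurate on a long sequence of
 adaptive queries (Theorem~\ref{thm:estimator}). Its sample size is
 polylogarithmic in the length of the sequence, and the memory of the querying
 procedure multiplies $1/\alpha$ rather than $1/\alpha^2$. This is optimal up to
 logarithms (Proposition~\ref{prop:memory}).

 \item We use the estimator in a training rule that has the contraction factor
 of \citet{rana2026} and a sample bound with no polynomial dependence on
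 $\kappa$ (Theorem~\ref{thm:training}). Only a finite noise moment is assumed.

 \item Under their sub-Gaussian assumption, we improve \eqref{eq:old} to
 \[
  N=\tO\!\left(\frac{p\sigma^2}{\gamma^2\mu\varepsilon}
  +\frac1{\gamma^2}+(p+D)^2\right)
 \]
 for an optimizer with $D$ bits of memory (Corollary~\ref{cor:subgaussian}).
 For fixed $\gamma$, the first term matches the classical lower bound for
 quadratics (Proposition~\ref{prop:lower}).
\end{enumerate}

\subsection{Related Work}

\subsubsection{Stochastic Optimization under the PL Condition}

SGD needs $O(\kappa\log(E_0/\varepsilon)+\kappa V/(\mu\varepsilon))$ stochastic
gradients, where $E_0$ is the initial excess loss \citep{fatkhullin2022}.
\citet{masiha2026} and \citet{ou2026} show that the factor $\kappa$ in the noise
term is necessary for finite-variance oracles in high dimension, when every call
uses new randomness. \citet{ou2026} also remove it from the finite-variance noise
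term for $p\le3$. Their other term remains polynomial in $\kappa$ for $p\ge2$.
These results count oracle calls. Like \citet{rana2026}, we count sampled
examples. Unlike them, we differentiate each example at many parameter values,
so the oracle lower bounds do not apply.

\subsubsection{Uniform Convergence of Gradients}

\citet{mei2018} and \citet{foster2018} bound the gradient sampling error
uniformly over the parameters. \citet{xu2020} localize such bounds and obtain
fast rates under the PL condition. These analyses use regularity or structure of
the individual losses. We assume smoothness only for the population loss.

\subsubsection{Adaptive Data Analysis}

\citet{dwork2015} control the overfitting caused by reuse through description
length. For a procedure with $K$ bits of memory, this argument needs
$O((K+\log k)/\alpha^2)$ examples. For unrestricted procedures,
$\tO(\sqrt k/\alpha^2)$ examples suffice \citep{bassily2016} and
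$\Omega(\sqrt k/\alpha)$ are necessary \citep{steinke2015}.
\citet{lyu2024} discuss the gap, and \citet{gribelyuk2026} take up the question
of whether $\tO(\sqrt k/\alpha+1/\alpha^2)$ examples suffice. A training run asks
about $p\kappa$ queries. For light-tailed noise, a bound of that order would give
our leading term plus a term of order $\sqrt{p\kappa V/(\mu\varepsilon)}$. This is
smaller than our second term when $\kappa<p$, but it grows polynomially with
$\kappa$. Avoiding that growth requires a restriction on the querying procedure.
\citet{zrnic2019} study procedures restricted through their dynamics, and
\citet{dinur2023} study limits on the memory of the estimator.

\subsubsection{Online Learning and Other Tools}

The idea of letting an online learner answer most queries, so that protected data
are rarely used, comes from private multiplicative weights \citep{hardt2010}.
Our learners use the least-mean-squares update. Its worst-case analysis is due to
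\citet{cesabianchi1996} and \citet{hassibi1996}, and we rely on the observation
of the latter that it does not amplify errors in its labels. The random heights
are borrowed from skip lists \citep{pugh1990}. The alignment test, the step size,
and the one-step descent calculation are those of \citet{rana2026}.

\section{Setup and Notation}\label{sec:setup}

Examples $Z$ are drawn independently from a distribution $P$. The loss
$\ell(\theta;z)$ is differentiable in $\theta\in\R^p$. The population loss
$F(\theta)=\E\ell(\theta;Z)$ satisfies $\nabla F(\theta)=\E\nabla\ell(\theta;Z)$,
and $\xi(\theta;z)=\nabla\ell(\theta;z)-\nabla F(\theta)$ is the gradient noise.
Vector norms are Euclidean.

We assume that $F$ is globally $L$-smooth with finite minimum $F_*$. Put
$E_t=F(\theta_t)-F_*$ and $\mathcal S_0=\{\theta:F(\theta)\le F(\theta_0)\}$. For
all $\theta\in\mathcal S_0$, we assume
\begin{align}
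 \|\nabla F(\theta)\|^2&\ge2\mu(F(\theta)-F_*),&&0<\mu\le L,\label{eq:pl}\\
 \E\|\xi(\theta;Z)\|^\nu&\le V^{\nu/2},&&\nu\ge2,\quad V>0.\label{eq:moment}
\end{align}
\citet{rana2026} assume \eqref{eq:pl} and the stronger noise condition
\begin{equation}\label{eq:subgaussian}
 \E e^{s\xi_j(\theta;Z)}\le e^{s^2\sigma^2/2},\qquad s\in\R,\quad j\le p.
\end{equation}

An optimizer maps the step number, the parameters, a gradient estimate, and its
memory to a proposed update and a new memory. We assume that the memory occupies
at most $D$ bits. For SGD, $D=0$. For momentum or Adam stored in a fixed
floating-point format, $D=O(p)$. Our guarantees hold for arbitrary proposals, so
this assumption can be enforced by rounding the memory.

The letter $C$ denotes absolute constants, and $x\lesssim y$ means $x\le Cy$. The
notation $\tO$ hides logarithmic factors. Appendix~\ref{app:notation} lists the
standard inequalities that we use.

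\section{Sampling Error with Reused Examples}\label{sec:estimator}

We first isolate the statistical problem. A \emph{query} is a function $q$ of one
example with $|q|\le R$ and $\operatorname{Var}q(Z)\le1$. We write
$Pq=\E q(Z)$. An \emph{analyst} asks $k$ queries in turn and receives an answer
$y_t$ to each query $q_t$.

The analyst has \emph{memory} $K$ if it starts in a fixed state and has at most
$e^K$ possible states in each round. Its query is a function of its state, and
its next state is a function of its state and the answer. These functions may
depend on the round, on $P$, and on randomness independent of the estimator. The
estimator sees only the values of each query on its stored examples.

\subsection{The Estimator}

Fix $\alpha\in(0,1]$, $R\in[1,1/\alpha]$, and $\delta'\in(0,1/2)$. Set
\begin{equation}\label{eq:parameters}
\begin{gathered}
 J=\lceil\log_2(8k/\delta')\rceil,\qquad
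 \tau=\frac{\alpha}{2J},\qquad \zeta=\frac{\alpha}{16J^2},\\
 M=\left\lceil\frac1{R\zeta}\right\rceil,\qquad
 n=\left\lceil8000\left(\frac J{\zeta^2}+\frac{RK}{\zeta}\right)\right\rceil.
\end{gathered}
\end{equation}
Draw independent batches $S_1,\ldots,S_J$ of $n$ examples each, one for each
\emph{level}. For a query $q$, let $\bar q_j$ be its average on $S_j$, and let
$\phi_j(q)\in\R^n$ list the values of $q-\bar q_j$ on $S_j$. Level $j$ stores a
weight vector $v_j\in\R^n$ and a counter, both initially zero. A query $q$ is
handled as follows.
\begin{enumerate}
 \item Each level predicts $a_j=\bar q_j-v_j^\top\phi_j(q)/n$.
 \item Let $H^0$ be the largest $j\ge2$ with $|a_j-a_{j-1}|>\tau$, or $1$ if
 there is none. Draw an independent $\Gamma$ with $\Pr(\Gamma=i)=2^{-i-1}$ for
 $i\ge0$. The \emph{height} of the round is $H=\min\{H^0+\Gamma,J\}$.
 \item The answer $y$ is $a_H$ rounded to the nearest multiple of
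 $\zeta^2/\alpha$.
 \item For each $j<H$, add $\frac14(a_j-y)\phi_j(q)$ to $v_j$.
 \item Increase the counters of levels $1,\ldots,H$ by one. If some counter now
 equals $M$, take the largest such level. \emph{Reset} it and all lower levels by
 setting their weights and counters to zero.
\end{enumerate}

\subsection{Accuracy and Optimality}

\begin{theorem}\label{thm:estimator}
For every $P$ and every analyst with memory $K$, with probability at least
$1-\delta'$, all $k$ answers satisfy $|y_t-Pq_t|\le\alpha$. The number of
examples is
\begin{equation}\label{eq:estimator-cost}
 Jn\lesssim\frac{J^6}{\alpha^2}+\frac{J^3RK}{\alpha}.
\end{equation}
\end{theorem}

The lower batches are allowed to be overfitted. Each one learns a reweighting of
its own examples that cancels the resulting bias, using answers from higher
levels as labels. The bias that it must learn is limited by the number of rounds
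that reach it. As a result, the expected number of such rounds roughly halves
from one level to the next, and with high probability the top batch never
supplies an answer. The resets keep each regression problem small enough for the
empirical covariance to be reliable.

\begin{proposition}\label{prop:memory}
Let $m\ge2500$ be an integer and let $1\le R\le1/(100\alpha)$. For some
$k\lesssim m^2\log m$ and $K\lesssim m\log m$, any estimator with the accuracy
guarantee of Theorem~\ref{thm:estimator} at $\delta'=1/100$ needs more than
$10^{-6}Rm/\alpha$ examples.
\end{proposition}

The proposition follows by tracking the memory used in the fingerprinting attack
of \citet{steinke2015}. A single query already needs order $1/\alpha^2$ examples.
Hence neither term of \eqref{eq:estimator-cost} can be improved by more than
logarithmic factors. The proofs are in Appendices~\ref{app:estimator}
and~\ref{app:lower}.

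\section{Training Guarantees}\label{sec:training}

The training rule takes $L,V,\nu$, an alignment threshold $\gamma\in(0,1]$, and a
failure probability $\delta\in(0,1)$. It does not use $\mu$, $F_*$,
$\varepsilon$, or any loss values.

The rule maintains a scale $G$ that bounds the current gradient norm. To start,
draw $\lceil8\log(2/\delta)\rceil$ examples. Let $G_1$ be $2\sqrt V$ plus the
median of their gradient norms at $\theta_0$. Training then proceeds in trials
$i=1,2,\ldots$, with scale $G_i$ in trial $i$.

\paragraph{Estimating the gradient.}
Let $b_i=\max_{i'\le i}\log_2(G_1/G_{i'})$. Let $\Lambda_i$ be the smallest power
of two with
\begin{equation}\label{eq:Lambda}
 \Lambda_i\ge\nu+\log\frac{2pi^2}{\gamma\delta}
 +\max_{i'\le i}\log\frac{G_{i'}}{G_1}.
\end{equation}
Omitting the subscript $i$, set
\begin{equation}\label{eq:trial}
 \alpha=\frac{\gamma}{192\sqrt\Lambda\,(1+2^b\sqrt V/G_1)},\qquad
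 R=\alpha^{-1/(\nu-1)},\qquad s=4\sqrt\Lambda\,(G+\sqrt V).
\end{equation}
Draw a uniformly random orthonormal basis $w_1,\ldots,w_p$. For $l=1,\ldots,p$,
ask the query obtained by clipping
\[
 X_l(z)=\sqrt p\,w_l^\top\nabla\ell(\theta_t;z)/s
\]
to $[-R,R]$. Round its answer to the nearest multiple $\tilde y_l$ of $\alpha$.
The gradient estimate and its error radius are
\[
 h=\frac{s}{\sqrt p}\sum_{l=1}^p\tilde y_lw_l,\qquad r=\frac{\gamma G}{16}.
\]

\paragraph{Answering the queries.}
A \emph{phase} is a maximal run of trials with the same pair $(b,\Lambda)$. Each
phase has its own copy of the estimator, with the values of $\alpha,R$ above and
\begin{equation}\label{eq:phase}
 k=\lfloor e^\Lambda\rfloor,\qquad\delta'=e^{-\Lambda},\qquad
 K=8p(\Lambda+b)+D.
\end{equation}
So that short phases stay cheap, each trial initially uses averages over one
fresh batch of $\lceil8\Lambda/\alpha^2\rceil$ examples. Once the phase has drawn
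at least $Jn$ examples in this way, it starts the estimator and uses it for all
its remaining trials.

\paragraph{Updating the parameters.}
If $\|h\|<G/4$, reject the trial and replace $G$ by $G/2$. Otherwise accept it and
pass $h$ to the optimizer. Let $u$ be the optimizer's proposal if it is nonzero
and satisfies $h^\top u\ge\gamma\|h\|\|u\|$. If not, let $u=h$. Set
\begin{equation}\label{eq:update}
 \eta=\frac{h^\top u-r\|u\|}{L\|u\|^2},\qquad
 \theta_{t+1}=\theta_t-[\eta u]_G,
\end{equation}
where $[\cdot]_G$ rounds each coordinate to the nearest multiple of
$\gamma^2G/(256L\sqrt p)$. Then replace $G$ by $4G$.

\begin{theorem}\label{thm:training}
Let $F$ be globally $L$-smooth with finite minimum, and assume \eqref{eq:pl} and
\eqref{eq:moment} on $\mathcal S_0$. For $0<\varepsilon<E_0$, define
\[
\begin{gathered}
 \lambda=\frac{\mu\gamma^2}{4L(1+\gamma/2)^2},\qquad
 \overline T=\left\lceil\frac{\log(E_0/\varepsilon)}{-\log(1-\lambda)}\right\rceil,
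 \qquad Q=\log\!\left(3+\frac{LE_0+V}{\mu\varepsilon}\right),\\
 A=\frac1{\gamma^2}\left(\frac V{\mu\varepsilon}+Q^2\right),\qquad
 \Lambda_\varepsilon=\nu+\log\frac{pQ}{\lambda\delta},\qquad
 \beta=\frac{\nu}{2\nu-2}.
\end{gathered}
\]
With probability at least $1-\delta$, the following statements hold
simultaneously for all $\varepsilon$. Every update satisfies
\begin{equation}\label{eq:contraction}
 E_{t+1}\le(1-\lambda)E_t.
\end{equation}
The excess loss falls to $\varepsilon$ within $\overline T$ updates and
$CQ/\lambda$ trials. The total number $N$ of examples drawn until then satisfies
\begin{equation}\label{eq:cost}
 N\lesssim\min\left\{
 \Lambda_\varepsilon^7A+\Lambda_\varepsilon^5Q\,(p+D)A^\beta,\ \
 \frac{\Lambda_\varepsilon^2QA}{\lambda}\right\}.
\end{equation}
\end{theorem}

The constants $\lambda$ and $\overline T$ are exactly those of \citet{rana2026}.
The first entry of the minimum depends on $\kappa$ only through logarithms. For
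every $\nu>2$ we have $\beta<1$, so its leading term is
$\tO(V/(\gamma^2\mu\varepsilon))$. This is, up to logarithms, the size of the
single batch that their rule uses for its last update. The second entry shows
that, for fixed $\gamma$, our bound never exceeds \eqref{eq:old} by more than
logarithmic factors.

\begin{corollary}\label{cor:subgaussian}
Assume \eqref{eq:subgaussian} in place of \eqref{eq:moment}. Run the rule with
$\nu=4+\log(p+D)$ and $V=4\nu p\sigma^2$. Then Theorem~\ref{thm:training} applies,
and
\[
 N\lesssim\Lambda_\varepsilon^8\left(
 \frac{p\sigma^2}{\gamma^2\mu\varepsilon}+\frac{Q^2}{\gamma^2}
 +Q^3(p+D)^2\right).
\]
\end{corollary}

The next bound is the classical one for Gaussian mean estimation. We record it in
a form that allows unlimited reuse of examples.

\begin{proposition}\label{prop:lower}
For all $p,\mu,\sigma$, there is a family of problems with $L=\mu$ and
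$E_0\le10p\sigma^2/\mu$ that satisfy \eqref{eq:pl} and \eqref{eq:subgaussian} and
have the following property. Suppose that, on each of them, a method draws at
most $N$ examples and returns a point of excess loss at most $\varepsilon$ with
probability at least $1/2$. Then $N+1>p\sigma^2/(32\mu\varepsilon)$.
\end{proposition}

For fixed $\gamma$ and $D=O(p)$, Corollary~\ref{cor:subgaussian} is therefore
optimal up to logarithms whenever $\varepsilon\le\sigma^2/(p\mu)$, for every
condition number.

The saving is in examples. A trial evaluates at most one gradient per stored
example, so the rule uses $O(NQ/\lambda)$ gradient evaluations. In the optimal
regime above this is $\tO(\kappa p\sigma^2/(\mu\varepsilon))$, as for SGD. We have
not optimized the constants or the powers of the logarithms.
Proposition~\ref{prop:memory} concerns estimators, and we do not know whether the
term involving $p+D$ is necessary for every training method.

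Appendix~\ref{app:training} proves Theorem~\ref{thm:training} and
Corollary~\ref{cor:subgaussian}. Appendix~\ref{app:lower} proves
Proposition~\ref{prop:lower}.

\appendix

\section{Notation and standard inequalities}\label{app:notation}

In Appendices~\ref{app:estimator} and~\ref{app:lower}, the index $t$ counts
queries. In Appendix~\ref{app:training}, it counts parameter updates. All maps are
assumed measurable.

\paragraph{Bernstein's inequality.}
Let $\bar X$ be the average of $n$ independent copies of $X$, where
$\operatorname{Var}X\le1$ and $|X-\E X|\le\rho$. Then
\begin{equation}\label{eq:bernstein}
 \Pr(\bar X-\E X>x)\le\exp\!\left(-\frac{nx^2}{2+2\rho x/3}\right).
\end{equation}
In particular, for $0<x\le1/R$, the average of a fixed query has error greater
than $x$ with probability at most $2e^{-nx^2/4}$.

\paragraph{Matrix Chernoff inequality.}
Consider $n$ independent copies of a positive semidefinite $m\times m$ matrix with
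mean $I$ and operator norm at most $\rho$. Their average has all its eigenvalues
in $[1/2,2]$, except with probability at most $2me^{-n/(8\rho)}$
\citep[Theorem~1.1]{tropp2012}.

\section{Sampling error bounds}\label{app:estimator}

This appendix proves Theorem~\ref{thm:estimator}. The bound
\eqref{eq:estimator-cost} is immediate from \eqref{eq:parameters}. For accuracy,
we condition on the analyst's randomness and treat the analyst as deterministic.

Write $e_{j,t}=a_{j,t}-Pq_t$ for the error of level $j$ in round $t$, and put
$B=J\tau=\alpha/2$. Call round $t$ \emph{active} if
\[
 H_{t'}<J\ \text{ for all }t'<t,
 \qquad
 |e_{J,t'}|\le\zeta\ \text{ for all }t'\le t.
\]
The active rounds form an initial segment. The batches and
$\Gamma_1,\ldots,\Gamma_{t-1}$ determine whether round $t$ is active. They also
determine $H_t^0$ and every $e_{j,t}$.

From level $H_t^0$ upward, adjacent predictions differ by at most $\tau$. In an
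active round, it follows that $|e_{H_t,t}|\le\zeta+(J-1)\tau\le B$. Rounding moves
the answer by at most $\zeta^2/(2\alpha)$. Hence every active round satisfies
\begin{equation}\label{eq:active}
 |e_{H_t,t}|\le B,\qquad|y_t-Pq_t|\le\alpha,\qquad
 (y_t-Pq_t)^2\le e_{H_t,t}^2+\zeta^2.
\end{equation}
It remains to show that all $k$ rounds are active with probability at least
$1-\delta'$. In the rest of this appendix, sums over $t$ run over active rounds
only. Let
\[
 c_j=\sum_t\one\{H_t\ge j\},\qquad\bar c_j=\E c_j,\qquad
 f_{j,t}=\min\{e_{j,t}^2,B^2\}.
\]

\subsection{Concentration for a fixed list of queries}

\begin{lemma}\label{lem:list}
Fix $m$ queries, and let $u\ge m$ and $n\ge200R^2mu$. On a batch of $n$
independent examples, let $\bar Y\in\R^m$ be the vector of errors of their
averages. Let $\widehat\Sigma$ be their empirical covariance matrix, normalized by
$n$. With probability at least $1-2e^{-u}$,
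\begin{equation}\label{eq:list}
 \max_s\widehat\Sigma_{ss}\le3,\qquad
 \bar Y^\top(\widehat\Sigma+I)^{-1}\bar Y\le\frac{144u}{n}.
\end{equation}
\end{lemma}

\begin{proof}
Let $Y_i\in\R^m$ contain the query values on example $i$ minus their population
means. Let $\Sigma=\operatorname{Cov}(Y_i)$ and $T=(\Sigma+I)^{-1/2}$. Then
$\|TY_i\|\le2R\sqrt m$ and $\operatorname{Cov}(TY_i)\preceq I$.

The matrices $T(Y_iY_i^\top+I)T$ have mean $I$ and norm at most $5R^2m$. Their
average is $T(\widehat\Sigma+\bar Y\bar Y^\top+I)T$. By the matrix Chernoff
inequality, its eigenvalues lie in $[1/2,2]$ except with probability
$2me^{-5u}\le e^{-u}$. In that case $\widehat\Sigma+I\preceq2(\Sigma+I)$, which
gives the first claim.

Take a $1/2$-net of the unit sphere with at most $5^m\le e^{2u}$ points. For each
point $x$ of the net, \eqref{eq:bernstein} gives
$\Pr(x^\top T\bar Y>3\sqrt{u/n})\le e^{-3u}$. Thus, except with probability
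$e^{-u}$, we have $\|T\bar Y\|^2\le36u/n\le1/4$. On both events,
$T(\widehat\Sigma+I)T\succeq I/4$. The quadratic form in \eqref{eq:list} is then
at most $4\|T\bar Y\|^2$.
\end{proof}

\subsection{The error of one level}

The next lemma shows that, on the rounds where it learns, a level is almost as
accurate as the levels that supply its labels.

\begin{lemma}\label{lem:level}
Fix $j<J$. Except with probability at most $2^{-J}\zeta^2/B^2$,
\begin{equation}\label{eq:level}
 \sum_{t:H_t>j}e_{j,t}^2
 \le\sum_{t:H_t>j}(y_t-Pq_t)^2+\zeta^2\sum_{i\ge j}c_i.
\end{equation}
\end{lemma}

\begin{proof}
Cut the active rounds into \emph{blocks}, ending a block whenever level $j$ is
reset. A round with $H_t\ge j$ is a \emph{visit}. Each block has at most $M$
visits. At its start, all weights and counters at levels $1,\ldots,j$ are zero.
Each reset of level $j$ empties a full counter at some level $i\ge j$. Therefore
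at most $\sum_{i\ge j}c_i/M$ blocks follow the first one.

\emph{Step 1: describing a block.}
Condition on $S_1,\ldots,S_{j-1}$ and on all the variables $\Gamma_t$. Consider a
block with visits $t_1<\cdots<t_m$, where $m\ge1$. Its \emph{description} consists
of its first round, the analyst's state in that round, the visit times, and the
answers $y_{t_1},\ldots,y_{t_{m-1}}$.

The description determines the list $q_{t_1},\ldots,q_{t_m}$ without reference to
$S_j,\ldots,S_J$. To see this, replay the block while tracking the analyst and the
levels below $j$.
\begin{itemize}
 \item In a round that is not a visit, $H_t^0\le H_t<j$. So $H_t^0$ can be
 computed from $a_1,\ldots,a_{j-1}$ alone. The answer, the weight updates, and any
 reset then involve only the tracked levels.
 \item At a visit before $t_m$, the answer is part of the description. Every
 tracked level updates its weights and increases its counter. No level $i\ge j$ is
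 reset, because the block continues. Any reset is thus determined by the tracked
 counters.
\end{itemize}

We count only descriptions whose replay is consistent and whose answers lie within
$\alpha$ of the corresponding population means. By \eqref{eq:active}, these include
the description of every actual block. Given its query, each answer has at most
$2\alpha^2/\zeta^2+1\le513J^4\le e^{3J}$ possible values, since $J\ge5$. Also
$k\le e^J$. Hence there are at most $e^{5Jm}$ descriptions with $m$ visits for the
first block, whose initial state is fixed. There are at most $e^{5Jm+K}$ for later
blocks.

\emph{Step 2: a union bound.}
Apply Lemma~\ref{lem:list} on $S_j$ to the list given by each description. Use
$u=10Jm$ for the first block and $u=10Jm+K$ for later blocks. The condition on $n$
holds because $m\le M\le2/(R\zeta)$. The total failure probability is at most
\[
 4\sum_{m\ge1}e^{-5Jm}\le e^{-4J}\le\frac{2^{-J}}{64J^4}
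 =\frac{2^{-J}\zeta^2}{B^2}.
\]
From now on, assume that \eqref{eq:list} holds for every description.

\emph{Step 3: learning within a block.}
For an actual block, put $x_s=(a_{j,t_s}-y_{t_s})\one\{H_{t_s}>j\}$ for $s\le m$.
The update rule gives
\[
 e_{j,t_s}=\bar Y_s-\frac14\sum_{s'<s}x_{s'}\widehat\Sigma_{s's}.
\]
When $H_{t_s}>j$, we also have $y_{t_s}-Pq_{t_s}=e_{j,t_s}-x_s$. Therefore
\begin{align*}
 \sum_{s:H_{t_s}>j}\bigl[e_{j,t_s}^2-(y_{t_s}-Pq_{t_s})^2\bigr]
 &=\sum_s(2x_se_{j,t_s}-x_s^2)\\
 &=2x^\top\bar Y-\tfrac14x^\top\widehat\Sigma x
   -\sum_s\bigl(1-\tfrac14\widehat\Sigma_{ss}\bigr)x_s^2\\
 &\le2x^\top\bar Y-\tfrac14x^\top(\widehat\Sigma+I)x\\
 &\le4\bar Y^\top(\widehat\Sigma+I)^{-1}\bar Y\le\frac{576u}{n}.
\end{align*}
Now sum over the blocks and use $1/M\le R\zeta$. The total is at most
\[
 \frac{576}{n}\Bigl(10Jc_j+\frac KM\sum_{i\ge j}c_i\Bigr)
 \le\frac{576(10J+KR\zeta)}{n}\sum_{i\ge j}c_i
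 \le\zeta^2\sum_{i\ge j}c_i.\qedhere
\]
\end{proof}

\subsection{The number of rounds that reach each level}

\begin{lemma}\label{lem:counts}
For every $j\le J$, we have $\bar c_j\le4k\,2^{-j}$.
\end{lemma}

\begin{proof}
Let $\Theta=\max\{2k,\max_j2^j\bar c_j\}$, which is finite. Define
\[
 W_j=\E\sum_{t:H_t\ge j}e_{H_t,t}^2,\qquad
 d_j=\E\sum_t\one\{H_t^0=j\},\qquad
 U_j=\E\sum_{t:H_t>j}f_{j,t}\quad(j<J),
\]
and set $U_J=W_J$. By the definition of an active round,
$2^JW_J\le\zeta^2\Theta$.

Fix $j<J$, and condition on the batches and on $\Gamma_1,\ldots,\Gamma_{t-1}$. If
$H_t^0\le j$, the events $H_t=j$ and $H_t>j$ are equally likely. If $H_t^0>j$, then
$H_t>j$. Summing over rounds gives
\begin{equation}\label{eq:coin}
 \E\sum_{t:H_t=j}f_{j,t}\le U_j,\qquad
 2\bar c_{j+1}=\bar c_j+\sum_{i>j}d_i.
\end{equation}
In an active round of height $j$, \eqref{eq:active} gives $f_{j,t}=e_{j,t}^2$. The
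first relation therefore implies $W_j\le W_{j+1}+U_j$.

Next take expectations in Lemma~\ref{lem:level} and apply \eqref{eq:active}. On the
exceptional event of that lemma, the sum defining $U_j$ is at most $kB^2$. Hence
\[
 U_j\le W_{j+1}+\zeta^2\bar c_{j+1}+\zeta^2\sum_{i\ge j}\bar c_i+k\zeta^22^{-J}
 \le W_{j+1}+3\zeta^2\Theta\,2^{-j}.
\]
The last two bounds give $2^jW_j\le2^{j+1}W_{j+1}+3\zeta^2\Theta$. Downward
induction yields $2^jW_j\le3(J-j+1)\zeta^2\Theta$, and then
\begin{equation}\label{eq:U}
 2^jU_j\le3J\zeta^2\Theta\qquad\text{for all }j\le J.
\end{equation}

Suppose that $H_t^0=i\ge2$. Then $H_t\ge i$ and $|e_{i,t}-e_{i-1,t}|>\tau$. Since
$B\ge\tau$, this forces $f_{i-1,t}+f_{i,t}\ge\tau^2/2$. Moreover,
$\E\sum_{t:H_t\ge i}f_{i,t}\le2U_i$. For $i<J$ this follows from \eqref{eq:coin},
and for $i=J$ it follows from the definition of $U_J$. Using \eqref{eq:U} and
$\tau=8J\zeta$, we obtain
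\[
 d_i\le\frac2{\tau^2}(U_{i-1}+2U_i)
 \le\frac{24J\zeta^2\Theta}{\tau^2}\,2^{-i}=\frac{3\Theta}{8J}\,2^{-i}.
\]
The second relation in \eqref{eq:coin} now gives
$2^{j+1}\bar c_{j+1}\le2^j\bar c_j+3\Theta/(8J)$. Because $\bar c_1\le k$, it
follows that $\Theta\le2k+3\Theta/8$. Thus $\Theta\le4k$.
\end{proof}

\subsection{Accuracy of all answers}

By Lemma~\ref{lem:counts}, some active round has height $J$ with probability at
most $4k2^{-J}\le\delta'/2$.

The vector $v_J$ is never updated, so $a_J$ is always the plain average on $S_J$.
Consider a second run with the same randomness that ignores level $J$. It computes
$H^0$ from the other levels and stops at the first round with $H^0+\Gamma\ge J$.
Its queries are independent of $S_J$. By \eqref{eq:bernstein}, all their averages
on $S_J$ have error at most $\zeta$, except with probability
$2ke^{-n\zeta^2/4}\le\delta'/2$.

The two runs ask the same queries up to and including the first round in which the
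actual height is $J$. Outside the two exceptional events, induction on $t$
therefore shows that every round is active. Together with \eqref{eq:active}, this
proves Theorem~\ref{thm:estimator}.\qed

\section{Training guarantees and sample counts}\label{app:training}

Write $g_t=\nabla F(\theta_t)$. By \eqref{eq:moment} and Markov's inequality, the
norm of one example's gradient at $\theta_0$ is within $2\sqrt V$ of $\|g_0\|$ with
probability at least $3/4$. By Hoeffding's inequality, the median has the same
property with probability at least $1-\delta/2$. In that case
\begin{equation}\label{eq:start}
 \|g_0\|\le G_1\le\|g_0\|+4\sqrt V.
\end{equation}
We assume \eqref{eq:start} from now on.

\subsection{Loss decrease in one trial}

Call a trial \emph{valid} if it satisfies the following conditions.
\begin{enumerate}
 \item[(a)] $\theta_t\in\mathcal S_0$ and $\|g_t\|\le G$.
 \item[(b)] $\E_Z|X_l(Z)|^\nu\le1$ for every $l\le p$.
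 \item[(c)] Every answer is within $\alpha$ of the population mean of its query.
\end{enumerate}
Condition (a) holds for the first trial. Condition (b) implies that every clipped
query has variance at most one.

\begin{lemma}\label{lem:trial}
After a valid trial, (a) holds for the next trial. If a valid trial is accepted,
then \eqref{eq:contraction} holds and $\|\theta_{t+1}-\theta_t\|\le2G/L$.
\end{lemma}

\begin{proof}
By (b), clipping changes the mean of $X_l$ by at most $R^{1-\nu}=\alpha$. With (c)
and the rounding of answers, this gives
$|\tilde y_l-\sqrt p\,w_l^\top g_t/s|\le3\alpha$. Since $G\ge2^{-b}G_1$, the choices
in \eqref{eq:trial} give
\[
 \|h-g_t\|\le3\alpha s\le\gamma G/16=r.
\]
If the trial is rejected, then $\|g_t\|\le G/4+r\le G/2$, as required.

Suppose that it is accepted. Then $G\le4\|h\|$ and $r\le\gamma\|h\|/4$. The number
$\Delta=h^\top u/\|u\|-r$ satisfies
\[
 \tfrac34\gamma\|h\|\le\Delta\le g_t^\top u/\|u\|\le G.
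\]
The unrounded point $\theta'=\theta_t-\eta u$ is at distance $\Delta/L$ from
$\theta_t$. Smoothness gives
\[
 F(\theta_t)-F(\theta')\ge\frac{\Delta^2}{2L}\ge\frac{9\gamma^2\|h\|^2}{32L},
 \qquad\|\nabla F(\theta')\|\le2G.
\]
Rounding moves $\theta'$ by at most $\gamma^2G/(512L)$. It therefore raises $F$ by
at most $3\gamma^2G^2/(512L)\le3\gamma^2\|h\|^2/(32L)$. Using
$\|g_t\|\le(1+\gamma/2)\|h\|$ and \eqref{eq:pl}, we conclude that
\[
 F(\theta_t)-F(\theta_{t+1})\ge\frac{\gamma^2\|h\|^2}{8L}
 \ge\frac{\gamma^2\|g_t\|^2}{8L(1+\gamma/2)^2}\ge\lambda E_t.
\]
In particular, $\theta_{t+1}\in\mathcal S_0$. The rounded step has length at most
$2G/L$, so $\|g_{t+1}\|\le3G$, which is below the new scale $4G$.
\end{proof}

\subsection{Validity of all trials}

Consider a phase that starts at trial $i$ with parameters $(b,\Lambda)$. Condition
on the earlier history, and suppose that all earlier trials were valid. By
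\eqref{eq:Lambda}, the phase has at most $e^\Lambda$ queries. The same inequality
gives $\Lambda\ge4$ and $p/\gamma\le e^\Lambda/14$. By Lemma~\ref{lem:trial}, a first
invalid trial must satisfy (a) and violate (b) or (c). We bound the probability of
each way in which this can happen.

\paragraph{Random directions.}
Let $w$ be uniform on the unit sphere, and let $\rho=2\Lambda\ge\nu$. A standard
Gaussian vector is $w$ times an independent radius whose $L^\rho$ norm is at least
$\sqrt p$. Hence $\|\sqrt p\,w^\top x\|_{L^\rho(w)}\le\sqrt\rho\,\|x\|$ for every
$x$. Minkowski's integral inequality, (a), and \eqref{eq:moment} give
\[
 \bigl\|\,\|X_l\|_{L^\nu(Z)}\bigr\|_{L^\rho(w_l)}
 \le\bigl\|\,\|X_l\|_{L^\rho(w_l)}\bigr\|_{L^\nu(Z)}
 \le\frac{\sqrt\rho\,(G+\sqrt V)}{s}=\frac1{\sqrt8}.
\]
By Markov's inequality, one direction violates (b) with conditional probability at
most $8^{-\Lambda}\le e^{-2\Lambda}$. The total over the phase is at most
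$e^{-\Lambda}$.

\paragraph{Fresh batches.}
Under (b), an answer from a fresh batch violates (c) with probability at most
$2e^{-2\Lambda}$, by \eqref{eq:bernstein}. The total over the phase is at most
$2e^{-\Lambda}$.

\paragraph{Reused batches.}
Condition on the history when the estimator is started, and on all later random
bases. These bases are independent of the estimator's batches and random variables
$\Gamma_t$. View the training rule as an analyst. Send this analyst to an absorbing
state, in which it asks only the zero query, as soon as the phase ends, a trial
violates (b), or an answer violates (c). This is permitted because an analyst may
depend on $P$. If (b) has not failed, the analyst agrees with the training rule up
to and including the first inaccurate answer.

In a given round, every other state is specified by the following items.
\begin{itemize}
 \item The scale $G$. It is $G_1$ times a power of two and lies in
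 $[2^{-b}G_1,e^\Lambda G_1]$. It has at most $1+b+2\Lambda\le e^{b+\Lambda}$ values.
 \item The parameters. Their displacement since the start of the estimator lies on
 the lattice of mesh $\gamma^22^{-b}G_1/(256L\sqrt p)$. By Lemma~\ref{lem:trial}, its
 norm is at most $2e^{2\Lambda}G_1/L$. Each coordinate thus has at most
 $1+1024e^{2\Lambda}2^b\sqrt p/\gamma^2\le e^{5\Lambda+b}$ values.
 \item The rounded answers so far in the current trial. The scale and the
 parameters determine the queries of this trial. Each rounded answer is within
 $3\alpha/2$ of its population mean, so there are at most $4^p$ choices.
 \item The step number and the optimizer's memory. Together they have at most
 $e^\Lambda2^D$ values.
\end{itemize}
Including the absorbing state, there are at most $e^K$ states for the value of $K$
in \eqref{eq:phase}. By Theorem~\ref{thm:estimator}, an inaccurate answer occurs
with probability at most $e^{-\Lambda}$.

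\medskip
The three contributions sum to $4e^{-\Lambda}\le2\delta/(e^2i^2)$. Summing over the
possible starting trials $i$ gives less than $\delta/2$. Thus, with probability at
least $1-\delta$, \eqref{eq:start} holds and all trials are valid. This event does
not depend on $\varepsilon$, and on it Lemma~\ref{lem:trial} proves
\eqref{eq:contraction}.

\subsection{Sample requirements}

Work on this event, and consider the trials made while $E_t>\varepsilon$.
Smoothness gives $\|g_t\|^2\le2LE_t$. Conditions (a) and \eqref{eq:pl} give
$G\ge\sqrt{2\mu\varepsilon}$. With \eqref{eq:start}, it follows that
\[
 b\le b_*:=\left\lfloor\log_2\frac{G_1}{\sqrt{2\mu\varepsilon}}\right\rfloor,
 \qquad1+b_*\lesssim Q.
\]

\paragraph{Number of trials.}
By \eqref{eq:contraction}, at most $\overline T-1$ acceptances precede any of these
trials. An acceptance multiplies $G$ by $4$, and a rejection divides it by $2$. So at
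most $2(\overline T-1)+b_*$ rejections precede it. The target is therefore reached
within $\overline T$ updates and $3\overline T+b_*\lesssim Q/\lambda$ trials.

\paragraph{Size of $\Lambda$.}
In an accepted trial, $\|g_t\|\ge G/4-r\ge3G/16$. The new scale thus satisfies
\[
 4G\le22\|g_t\|\le22\sqrt{2LE_0}\le22\sqrt\kappa\,\|g_0\|\le22\sqrt\kappa\,G_1.
\]
Since $1/\lambda\ge4\kappa/\gamma^2$, the definition \eqref{eq:Lambda} gives
$\Lambda\lesssim\Lambda_\varepsilon$ in all the trials under consideration.

\paragraph{Cost of the phases.}
Put $A_b=(1+4^bV/G_1^2)/\gamma^2$. In a phase with parameters $(b,\Lambda)$, we have
\[
 \Lambda\le J\le4\Lambda,\qquad
 \alpha^{-2}\lesssim\Lambda A_b,\qquad
 R/\alpha=\alpha^{-2\beta}\lesssim\Lambda A_b^\beta,\qquad
 K\lesssim\Lambda Q(p+D).
\]
One fresh batch has fewer than $Jn$ examples, so the phase draws at most $3Jn$ in
total. By \eqref{eq:estimator-cost}, this is at most
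\[
 C\bigl(\Lambda^7A_b+\Lambda^5Q(p+D)A_b^\beta\bigr).
\]
Both $b$ and $\Lambda$ are nondecreasing, so no pair occurs in two phases. The
values of $\Lambda$ are powers of two, so the sum over them is geometric. For the
sum over $b$, use $4^{b_*}/G_1^2\le1/(2\mu\varepsilon)$ and $1/2<\beta\le1$. This
gives
\[
 \sum_{b=0}^{b_*}A_b\lesssim A,\qquad
 \sum_{b=0}^{b_*}A_b^\beta
 \lesssim\gamma^{-2\beta}\Bigl(Q+\Bigl(\frac V{\mu\varepsilon}\Bigr)^\beta\Bigr)
 \lesssim A^\beta.
\]
This proves the first bound in \eqref{eq:cost}.

A phase starts its estimator only after spending at least as many examples on fresh
batches. Its cost is therefore at most
$2\lceil8\Lambda/\alpha^2\rceil\lesssim\Lambda_\varepsilon^2A$ times the number of
trials it has made. This proves the second bound. The initial
$O(\log(2/\delta))$ examples are absorbed in both bounds, which completes the proof
of Theorem~\ref{thm:training}.\qed

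\subsection{Sub-Gaussian noise}

Condition \eqref{eq:subgaussian} implies the standard moment bound
$\|\xi_j\|_{L^\nu}\le2\sigma\sqrt\nu$. The triangle inequality in $L^{\nu/2}$,
applied to $\sum_j\xi_j^2$, gives \eqref{eq:moment} with $V=4\nu p\sigma^2$.

For $\nu=4+\log(p+D)$, we have
\[
 \frac1{1-\beta}=2+\frac2{\nu-2}\le3,\qquad(p+D)^{2/(\nu-2)}\le e^2.
\]
Young's inequality then gives
\[
 Q(p+D)A^\beta\le A+\bigl(Q(p+D)\bigr)^{1/(1-\beta)}\le A+e^2Q^3(p+D)^2.
\]
Substituting this into \eqref{eq:cost} and using $\nu\le\Lambda_\varepsilon$ proves
Corollary~\ref{cor:subgaussian}.\qed

\section{Lower bounds}\label{app:lower}

\subsection{Dependence on the analyst's memory}

We prove Proposition~\ref{prop:memory}. The attack follows \citet{steinke2015}, and
the integration by parts below is the fingerprinting lemma of \citet{bun2017}.

Let $\rho=100\alpha/R$, so that $\rho\le R^2\rho\le1$. Let $P$ put mass $\rho/m$ on
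each of $1,\ldots,m$ and the remaining mass on $0$. Suppose that an estimator with
at most $10^{-6}Rm/\alpha$ examples has the stated guarantee. Let $S$ be the set of
nonzero points in its sample. By Markov's inequality,
$\Pr(|S|>m/100)\le1/100$.

The analyst keeps a score for each $i\le m$, initially zero. A point is removed,
and its score is frozen, once that score exceeds $\vartheta=1+\sqrt{2k\log(100m)}$.
In round $t$, the analyst draws $\pi_t$ uniformly from $[0,1]$ and then independent
Bernoulli$(\pi_t)$ bits $x_{t,i}$. Its query equals $Rx_{t,i}$ at each remaining
point $i\ge1$ and zero elsewhere. The variance is at most $R^2\rho\le1$. Let $f_t$
be $y_t/(R\rho)$ clipped to $[0,1]$. Each remaining score increases by
$f_t(x_{t,i}-\pi_t)$, rounded to the nearest multiple of $1/k$. The scores form the
analyst's state, so its memory is at most $K=m\log(3k^2)$.

For $i\notin S$, the estimator never sees $x_{t,i}$, so the unrounded score
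increments are martingale differences bounded by one. By the maximal Azuma
inequality, some point outside $S$ is removed with probability at most $1/100$.
Suppose that this does not happen, that $|S|\le m/100$, and that all answers are
accurate. Then $f_t$ is within $2/100$ of $m^{-1}\sum_ix_{t,i}$. Accounting for the
three exceptional events,
\[
 \E|f_t-\pi_t|\le\frac3{100}+\frac2{100}+\frac1{2\sqrt m}\le\frac6{100}.
\]

Now condition on the sample, the estimator's randomness, and the earlier rounds.
Let $S_t$ be the set of remaining points of $S$. Then $f_t$ is a function of the
bits $(x_{t,i})_{i\in S_t}$. Put $\psi(\pi)=\E[f_t\mid\pi_t=\pi]$. Differentiating
the product distribution and integrating by parts gives
\[
 \E\sum_{i\in S_t}f_t(x_{t,i}-\pi_t)
 =\int_0^1\pi(1-\pi)\psi'(\pi)\,d\pi
 =\int_0^1(2\pi-1)\psi(\pi)\,d\pi
 \ge\frac16-\E|f_t-\pi_t|.
\]
Remove the conditioning and sum over the rounds. Allowing for rounding, the expected
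total score of $S$ is at least $k/10-m$. No score exceeds $\vartheta+1$, so
$k/10\le m(\vartheta+2)$. This is false for $k=\lceil Cm^2\log m\rceil$ when $C$ is
large enough.\qed

\subsection{Dependence on the noise}

We prove Proposition~\ref{prop:lower}. Take $\theta_0=0$, the loss
$\ell(\theta;z)=\frac\mu2\|\theta\|^2-\theta^\top z$, and
$Z\sim\mathcal N(v,\sigma^2I)$. Conditions \eqref{eq:pl} and \eqref{eq:subgaussian}
hold with $L=\mu$. The excess loss at $\theta$ is $\|\mu\theta-v\|^2/(2\mu)$. The
family consists of the problems with $\|v\|^2\le20p\sigma^2$.

Draw $v\sim\mathcal N(0,\sigma^2I)$. The resulting problem belongs to the family with
probability at least $19/20$, so the method succeeds with probability at least
$19/40$. Give the method its first $N$ examples in advance, and count a request for
more as a failure. Given these examples, $v$ is Gaussian with covariance
$\sigma^2I/(N+1)$. Among balls of a fixed radius, the one centered at its mean has
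the largest probability. The success probability is therefore at most
\[
 \Pr\bigl(\chi_p^2\le2\mu\varepsilon(N+1)/\sigma^2\bigr).
\]
If $N+1\le p\sigma^2/(32\mu\varepsilon)$, the Chernoff bound makes this at most
$(e^{15/16}/16)^{p/2}<2/5$, a contradiction.\qed

\end{document}
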